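\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\HK}{\mathcal H_K}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\ee}{\mathbf e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\title{The limits of stability-compatibility:\\
the critical decay rate of stationary covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel is stability-compatible when it is the covariance of a random impulse response that is BIBO stable with probability one. Pillonetto and Bisiacco proved that a stationary kernel $K(i,j)=r(i-j)$ has this property if $r$ is absolutely summable, or if it has a spectral density in the Szeg\H{o} class. We determine how far these criteria can be relaxed. For a nonincreasing function $a$ that decays no faster than $k^{-1/4}$, the bound $|r(k)|\le a(k)/\sqrt k$ guarantees stability-compatibility if and only if $\sum_k a(k)/k<\infty$. In particular, decay of order $k^{-1/2}(\log k)^{-\gamma}$ suffices exactly when $\gamma>1$. When the series converges, the impulse responses can be chosen to decay faster than every power. When it diverges, we construct a kernel obeying the bound, with a bounded and almost everywhere positive spectral density, whose reproducing kernel Hilbert space contains no nonzero element of $\ell_p$ for any $p<2$. The same kernel can be made to satisfy any prescribed sublinear weakening of the Szeg\H{o} condition, which is therefore optimal.
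\end{abstract}

\section{Introduction}

In kernel methods for system identification, prior knowledge about an impulse response is summarized by a positive semidefinite kernel. The kernel serves as a covariance and also generates a reproducing kernel Hilbert space (RKHS) \cite{PD,Aronszajn}. If the prior is Gaussian, its sample paths are stable only when the marginal standard deviations are summable \cite{KS}, which excludes every nonzero stationary kernel. Pillonetto and Bisiacco \cite{PB} recently showed that other priors escape this obstruction. A kernel admits some almost surely stable prior precisely when the stable sequences are dense in its RKHS. They call such kernels \emph{stability-compatible}.

Density is hard to check directly, so they also give two tests for a stationary kernel $K(i,j)=r(i-j)$. One is absolute summability of $r$. The other is the existence of a spectral density $f$ with $\log f$ integrable. Their paper does not address whether either test is close to necessary. Classical results give one restriction. Ivashev-Musatov constructed singular measures with Fourier coefficients $O((k\log k)^{-1/2})$, see \cite{IM} and \cite[Theorem 1.1]{Limani}, and the F.~and M.~Riesz theorem shows that a singular spectrum is never stability-compatible. This leaves the whole range between $k^{-1}$ and $(k\log k)^{-1/2}$ undecided, and it says nothing about kernels with a density.

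Our first question concerns the covariance: how fast must it decay to guarantee a stable prior? We find the exact answer, which is at neither end of this range. The borderline is at $k^{-1/2}(\log k)^{-1}$, and it is described by a series test with no gap between the two directions. The second question concerns the spectrum: can integrability of $\log f$ be replaced by a weaker restriction on how often $f$ is small? We show that it cannot, even when the covariance also decays at the borderline rate. A single construction proves both negative statements.

The closest earlier work is on one-sided decay of Fourier coefficients. Khrushchev \cite{Khr} characterized, by Beurling--Carleson entropy, the compact sets that support a measure with a smooth Cauchy transform. Limani and Malman \cite{LM,Malman} made this constructive and obtained a density statement. We use their cutoff method as the last step of the positive result. Our contribution there is to produce the sets of finite entropy from the decay of $r$ alone. An implication in the opposite direction is due to Bergqvist, Limani and Malman \cite{BLM}: each of Khrushchev's sets has a subset of positive measure whose indicator has Fourier coefficients square summable with weight $\log k$.

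On the negative side, sets of positive measure that support no nonzero function with two-sided $\ell_p$ coefficients, $p<2$, are classical \cite{Katz}. Limani and Persson \cite{LP} showed that such a set can still support rapid one-sided decay, so two-sided uniqueness does not settle the causal problem. They also constructed sets that exclude one prescribed one-sided majorant. That is different from excluding $\ell_1$, which has no common majorant tending to zero. Our construction has to exclude all of $\ell_p$ on a half-line while keeping the coefficients of the density below the critical envelope at every lag. It uses the duality with simultaneous approximation from \cite{Khr}, and nonlinear phases in the tradition of \cite{IM}. Almost analytic objects with small Fourier coefficients were also built, for a problem about singular distributions, by Kozma and Olevskii \cite{KO}.

Section~\ref{sec:setting} recalls the spectral description of the RKHS, and Section~\ref{sec:notions} defines the two extreme behaviors that occur. The threshold is stated in Section~\ref{sec:main}. Sections~\ref{sec:sufficient} and~\ref{sec:construction} prove its two directions. Section~\ref{sec:optimal} draws the consequences for the stationary criteria. Two longer arguments are placed in the appendices.

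\section{Stationary kernels and the role of the spectrum}
\label{sec:setting}

Impulse responses are real sequences indexed by $\N=\{1,2,\ldots\}$, and BIBO stability means membership in $\ell_1$. The RKHS of a kernel $K$ on $\N$ is denoted by $\HK$. Theorem~1 of \cite{PB} states that a zero-mean process $g$ with covariance $K$ and $\mathbb P(g\in\ell_1)=1$ exists if and only if $\HK\cap\ell_1$ is dense in $\HK$.

We also use the process from its proof. A dense linear subspace of $\HK\ne\{0\}$ contains an orthonormal basis $(\phi_j)$, by the Gram--Schmidt procedure. Draw an index $j$ with probability $p_j>0$ and an independent symmetric sign, and set $g=\pm\phi_j/\sqrt{p_j}$. The covariance of $g$ is $\sum_j\phi_j(i)\phi_j(i')=K(i,i')$. Hence \emph{every dense linear subspace of $\HK$ carries a zero-mean process with covariance $K$.}

Write $\T=\mathbb R/\Z$, $\ee(x)=e^{2\pi\mathrm ix}$ and $\widehat u(k)=\int_\T u(x)\ee(-kx)\,dx$. Lebesgue measure is denoted by $|\cdot|$. A stationary kernel has the form
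\[
K(i,j)=r(i-j),\qquad r(k)=\int_\T\ee(kx)\,d\mu(x),
\]
where $\mu$ is a finite, positive, symmetric measure. If $d\mu=f\,dx$, then $f$ is the spectral density and $r=\widehat f$. For $\varphi$ in the complex space $L^2(\mu)$, put
\begin{equation}\label{eq:T}
(\mathcal T\varphi)(n)=\int_\T\ee(nx)\varphi(x)\,d\mu(x),\qquad n\in\N .
\end{equation}
The map $\mathcal T$ sends $\ee(-jx)$ to $K(\cdot,j)$ for $j\in\N$. It is isometric on the closed span of these exponentials and vanishes on the orthogonal complement. Thus $\mathcal T$ is a contraction from $L^2(\mu)$ onto $\HK+\mathrm i\HK$.

Throughout, $N_s=2^{2^s}$ for $s\ge0$. Grouping terms between consecutive $N_s$ shows that, for a nonnegative nonincreasing sequence $y$ and $\alpha\in\{1/2,1\}$,
\begin{equation}\label{eq:cond}
\sum_{n\ge2}\frac{y(n)}{n(\log n)^{1-\alpha}}<\infty
\quad\Longleftrightarrow\quad
\sum_{s\ge0}2^{\alpha s}y(N_s)<\infty .
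\end{equation}
The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Two extreme forms of compatibility}
\label{sec:notions}

Call a sequence \emph{rapidly decreasing} if it is $O(n^{-m})$ for every $m$.

\begin{definition}[Strongly compatible kernel]
A kernel is \emph{strongly compatible} if it is the covariance of a zero-mean process whose sample paths are almost surely rapidly decreasing.
\end{definition}

\begin{definition}[Totally incompatible kernel]
A kernel $K\ne0$ is \emph{totally incompatible} if $\HK\cap\ell_p=\{0\}$ for every $1\le p<2$.
\end{definition}

The first property implies stability-compatibility. The second rules out even a positive probability of drawing a nonzero stable system.

\begin{proposition}\label{prop:paths}
If $K$ is totally incompatible, then every zero-mean process $g$ with covariance $K$ satisfies $\mathbb P(g\in\ell_p,\ g\ne0)=0$ for all $1\le p<2$.
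\end{proposition}

\begin{proof}
We adapt the truncation used in \cite{PB}. Fix $m,n\in\N$, and set
\[
Z=\operatorname{sign}(g_n)\mathbf 1_{\{\|g\|_p\le m\}},\qquad h(i)=\mathbb E[Zg_i].
\]
Cauchy--Schwarz gives $|\sum_ic_ih(i)|^2\le\sum_{i,j}c_ic_jK(i,j)$ for finitely supported $(c_i)$. Hence $h\in\HK$ by the membership criterion of \cite{Aronszajn}. Jensen's inequality gives $\sum_i|h(i)|^p\le m^p$, so $h=0$. Since $h(n)=\mathbb E[|g_n|\mathbf 1_{\{\|g\|_p\le m\}}]$ and $m,n$ are arbitrary, the claim follows.
\end{proof}

Decay rates will be measured against $k^{-1/2}$ by functions of the following kind.

\begin{definition}[Admissible profile]
A function $a:[1,\infty)\to(0,\infty)$ is \emph{admissible} if it is nonincreasing and $\inf_{t\ge1}t^{1/4}a(t)>0$.
\end{definition}

Every positive, nonincreasing, slowly varying function is admissible.

\section{Characterization of the critical covariance decay}
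\label{sec:main}

For an admissible $a$, let $\mathcal K(a)$ be the class of stationary kernels with
\[
|r(k)|\le\frac{a(k)}{\sqrt k},\qquad k\ge1 .
\]

\begin{theorem}\label{thm:main}
Let $a$ be admissible. Every kernel in $\mathcal K(a)$ is stability-compatible if and only if
\begin{equation}\label{eq:test}
\sum_{k\ge1}\frac{a(k)}k<\infty .
\end{equation}
If \eqref{eq:test} holds, every kernel in $\mathcal K(a)$ is strongly compatible. If it fails, $\mathcal K(a)$ contains a totally incompatible kernel with a bounded spectral density.
\end{theorem}

\begin{proof}
Define the covariance tail
\begin{equation}\label{eq:tail}
\tau(n)=\Big(\sum_{k\ge n}r(k)^2\Big)^{1/2}.
\end{equation}
For $K\in\mathcal K(a)$, monotonicity gives $\tau(N_s)^2\le C\sum_{t\ge s}2^ta(N_t)^2$. Therefore
\[
\sum_s2^{s/2}\tau(N_s)\le C\sum_s2^{s/2}\sum_{t\ge s}2^{t/2}a(N_t)\le C\sum_t2^ta(N_t).
\]
By \eqref{eq:cond}, condition \eqref{eq:test} implies the hypothesis of Theorem~\ref{thm:tail} below, which gives strong compatibility. The divergent case is contained in Theorem~\ref{thm:example}.
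\end{proof}

Taking $a(t)$ proportional to $(1+\log t)^{-\gamma}$, $\gamma\ge0$, we see that
\[
r(k)=O\big(k^{-1/2}(\log k)^{-\gamma}\big)
\]
guarantees a stable prior exactly when $\gamma>1$. The theorem also shows that the threshold is the same for $\ell_1$, for each $\ell_p$ with $p<2$, and for rapid decrease.

\section{A sufficient condition beyond summability}
\label{sec:sufficient}

\subsection{A geometric condition on the spectrum}

A closed set $E$ with $\emptyset\ne E\ne\T$ has \emph{finite entropy} if
\[
\int_{\T\setminus E}\log\frac1{\operatorname{dist}(x,E)}\,dx<\infty .
\]
This is the Beurling--Carleson condition. The next statement restates results of \cite{Khr,LM,Malman} for kernels. Appendix~\ref{app:cutoff} contains a short proof.

\begin{proposition}\label{prop:entropy}
Let $K$ have spectral density $f$. Suppose that $\{f>0\}$ is covered, up to a null set, by countably many sets of finite entropy, on each of which $f$ is bounded below almost everywhere by a positive constant. Then $K$ is strongly compatible.
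\end{proposition}

\subsection{A condition on the covariance tail}

\begin{theorem}\label{thm:tail}
A stationary kernel is strongly compatible whenever its tail \eqref{eq:tail} satisfies
\begin{equation}\label{eq:SZ}
\sum_{n\ge2}\frac{\tau(n)}{n\sqrt{\log n}}<\infty .
\end{equation}
\end{theorem}

The series \eqref{eq:SZ} is the one that Salem and Zygmund \cite{SZ} used to prove continuity of Fourier series with random signs. Here the signs are fixed and $f$ need not be continuous.

\begin{proof}
Since $r\in\ell_2$, there is a spectral density $f\in L^2(\T)$. We verify the hypothesis of Proposition~\ref{prop:entropy}. Dyadic intervals are half-open. For such an interval $I$ of generation $j$, that is, of length $2^{-j}$, put $H(I)=(j+1)|I|$.

Let $f_s$ be obtained by averaging $f$ over each interval of generation $2^s$. Then $f_s\to f$ almost everywhere. For $s\ge1$, let $P$ be the Fourier sum of $f$ over $|k|<N_{s-1}$. Poincar\'e's inequality on the intervals of length $1/N_s$ gives
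\[
\|f-f_s\|_2\le\|f-P\|_2+\frac{\|P'\|_2}{N_s}
\le\sqrt2\,\tau(N_{s-1})+\frac{2\pi\|f\|_2}{N_{s-1}} .
\]
Set $\Delta_s=|f_{s+1}-f_s|$. By \eqref{eq:SZ} and \eqref{eq:cond},
\[
\gamma_m:=\sum_{s\ge m}(2^{s+1}+1)^{1/2}\|\Delta_s\|_2\longrightarrow0
\qquad(m\to\infty).
\]

Fix $\delta>0$ and $m\ge1$, and write $\Gamma=\gamma_m^2/\delta^2$. For $S>m$, the set
\[
U_S=\Big\{\sum_{m\le s<S}\Delta_s>\delta\Big\}
\]
is a union of intervals of generation $2^S$. We cover it using the dyadic construction from Frostman's lemma \cite{Mattila}. Measures of this type were applied to entropy conditions by Makarov \cite{Makarov}.

Give each of these intervals $I$ the uniformly spread mass $H(I)$. Then visit the generations $2^S-1,\ldots,0$ in turn. Whenever an interval $I$ has mass above $H(I)$, rescale the measure on $I$ to have mass $H(I)$. The final measure $\nu$ is carried by $U_S$ and satisfies $\nu(I)\le H(I)$ in all generations up to $2^S$. Each point of $U_S$ lies in an interval where equality holds: the largest rescaled interval containing it or, if there is none, its initial interval. The maximal intervals with equality thus form a disjoint cover $\mathcal C_S$ of $U_S$, and $\sum_{I\in\mathcal C_S}H(I)=\nu(\T)$.

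For $s<S$, the function $\Delta_s$ is constant on intervals of generation $2^{s+1}$. Hence $\int\Delta_s^2\,d\nu\le(2^{s+1}+1)\|\Delta_s\|_2^2$, and Cauchy--Schwarz yields
\[
\delta\,\nu(\T)\le\sum_{m\le s<S}\int\Delta_s\,d\nu\le\gamma_m\,\nu(\T)^{1/2}.
\]
It follows that $\sum_{I\in\mathcal C_S}H(I)\le\Gamma$ for all $S$.

By a diagonal argument, pass to a subsequence along which each dyadic interval is eventually in $\mathcal C_S$ or eventually outside it. Let $\mathcal C$ consist of the intervals of the first kind. Then $\sum_{I\in\mathcal C}H(I)\le\Gamma$. Fix $j\ge1$. For large $S$ in the subsequence, the members of $\mathcal C_S$ of generation at most $j$ belong to $\mathcal C$, and the other members have total length at most $\Gamma/j$. Since $U_S$ increases with $S$ and $j$ is arbitrary, $\mathcal C$ covers $\bigcup_SU_S$ up to a null set. Consequently
\begin{equation}\label{eq:close}
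|f-f_m|\le\delta\quad\text{almost everywhere outside }\bigcup_{I\in\mathcal C}I .
\end{equation}

For each interval $D$ of generation $2^m$ on which $f_m>2\delta$, consider the closed set
\[
E_D=\overline D\setminus\bigcup_{I\in\mathcal C}I^\circ ,
\]
where $I^\circ$ is the open arc with the same endpoints as $I$. Discard it if it is empty. Its complement is the union of the arc $\T\setminus\overline D$ and the arcs $I^\circ$. An open arc of length $l$ that misses $E_D$ contributes at most $l\log(2e/l)$ to the entropy integral. For $I^\circ$ this is at most $2H(I)$, so $E_D$ has finite entropy.

By \eqref{eq:close}, $f\ge\delta$ almost everywhere on each $E_D$, and these sets cover $\{f>3\delta\}$ apart from a set of measure at most $\Gamma$. For fixed $\delta$, we have $\Gamma\to0$ as $m\to\infty$. The sets obtained from all $m\ge1$ and all $\delta\in\{1,1/2,1/3,\ldots\}$ form the required cover.
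\end{proof}

\paragraph{A spectrum with empty interior}
Let $f=\mathbf 1_E$, where $E$ is a symmetric, closed, nowhere dense set of positive measure whose $j$th gap has length at most $2^{-j}$. Then
\[
|r(k)|\le\sum_j\min\{2^{-j},1/k\}=O(k^{-1}\log k),
\]
so Theorem~\ref{thm:tail} applies. Neither stationary test of \cite{PB} covers this kernel: $f$ has no continuous version, so $r\notin\ell_1$, and $\log f$ is not integrable.

\section{A family of totally incompatible kernels}
\label{sec:construction}

We now construct kernels that come arbitrarily close to both \eqref{eq:test} and the Szeg\H{o} condition.

\begin{theorem}\label{thm:example}
Let $a$ be admissible with $\sum_ka(k)/k=\infty$. Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Psi(t)/t\to0$ as $t\to\infty$. There is a totally incompatible kernel in $\mathcal K(a)$ whose spectral density satisfies
\[
0<f\le2\ \text{ almost everywhere},\qquad
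\int_\T\Psi\big(\log^+(1/f)\big)\,dx<\infty .
\]
\end{theorem}

The density is an infinite product. Each factor $u$ comes with a test function $G$ that is small in $L^2(u\,dx)$, although its Fourier coefficients are close to those of the constant $1$.

\begin{proposition}[One spectral factor]\label{prop:block}
Let $a$ and $\Psi$ be as in Theorem~\ref{thm:example}, with $\Psi$ continuous and $\Psi(0)=0$. For all $\varepsilon>0$ and $2<q<\infty$, there are an even real trigonometric polynomial $u$ and a bounded measurable function $G:\T\to\mathbb C$ such that:
\begin{enumerate}
\item[(a)] $0<u\le1+\varepsilon$;
\item[(b)] $|\widehat u(0)-1|\le\varepsilon$, and $|\widehat u(k)|\le\varepsilon a(k)/\sqrt k$ for $k\ge1$;
\item[(c)] $\int_\T\Psi(\log^+(1/u))\,dx\le\varepsilon$;
\item[(d)] $\int_\T|G|^2u\,dx\le\varepsilon$;
\item[(e)] the Fourier coefficients $c_k$ of $G-1$ satisfy $\|(c_k)_{k\ge0}\|_q\le\varepsilon$ and $\|(c_k)_{k<0}\|_2\le\varepsilon$.
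\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:block}. It confines the large values of $G$ to nested sets $A_n$ of measure at most $12^{-n}$. Stage $n$ works at frequencies below a level $R_n$ with $\log R_n$ proportional to $12^n$. A nonlinear phase spreads the correction to $u$ over these frequencies. As a result, $u$ can be lowered on $A_n$ by an amount of order $\min\{1,12^na(R_n)\}$ without violating (b). These amounts have an infinite sum exactly when \eqref{eq:test} fails. In that case finitely many stages make $u$ negligible wherever $G$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We first regularize $\Psi$. Put $d_j=\sup_t(\Psi(t)-t/j)$ and $\Psi_1(t)=\inf_{j\ge1}(d_j+t/j)$. The function $\Psi_1(t)-\Psi_1(0)+\sqrt t$ is continuous, concave, increasing, unbounded and $o(t)$. It vanishes at $0$ and dominates $\Psi$ up to an additive constant. We replace $\Psi$ by this function, which is in particular subadditive.

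The profile $t\mapsto a(2t)$ is admissible and also violates \eqref{eq:test}. Apply Proposition~\ref{prop:block} to this profile with $q_j=2+1/j$ and numbers $\varepsilon_j\le2^{-j-1}$ to be chosen. Denote the resulting functions by $u_j$ and $G^{(j)}$, and set $P_0=1$, $P_j=u_1\cdots u_j$.

Suppose that $P_{j-1}$ has been constructed. Let $D\ge1$ bound its degree and let $B=\sum_l|\widehat P_{j-1}(l)|$. Since $P_j-P_{j-1}=P_{j-1}(u_j-1)$, property (b) gives
\[
|\widehat P_j(k)-\widehat P_{j-1}(k)|\le
\begin{cases}
\sqrt2\,B\varepsilon_j\,a(k)/\sqrt k,&k\ge2D,\\
B\varepsilon_j(1+a(1)),&1\le k<2D.
\end{cases}
\]
The first line uses $k-l\ge k/2$ for $|l|\le D$. Choose $\varepsilon_j$ so small that these bounds are at most $2^{-j}a(k)/\sqrt k$ for every $k\ge1$.

The functions $P_j/\prod_{i\le j}(1+\varepsilon_i)$ decrease pointwise, and $\prod_i(1+\varepsilon_i)\le2$. Hence $P_j$ converges pointwise and boundedly to an even function $f$ with
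\[
0\le f\le2,\qquad f\le2u_j\ \text{ for all }j,\qquad
|\widehat f(k)|\le a(k)/\sqrt k\ \text{ for }k\ge1 .
\]
Moreover, $\log^+(1/f)\le\sum_j\log^+(1/u_j)$. Subadditivity and (c), with $\Psi(\infty)=\infty$, give
\[
\int_\T\Psi\big(\log^+(1/f)\big)\,dx\le\sum_j\varepsilon_j<\infty .
\]
In particular $f>0$ almost everywhere. Let $K\ne0$ be the kernel with density $f$.

Take $h\in\HK\cap\ell_p$ with $1\le p<2$, and write $h=\mathcal T\varphi$. Because $f$ is bounded, $\varphi f\in L^2(\T)$. Formula \eqref{eq:T} therefore extends $h$ to a sequence in $\ell_2(\Z)$. If $c_k^{(j)}$ are the coefficients of $G^{(j)}-1$, Parseval's identity gives
\[
\int_\T G^{(j)}(x)\ee(nx)\varphi(x)f(x)\,dx
=h(n)+\sum_{k\ge0}c^{(j)}_kh(n+k)+\sum_{k<0}c^{(j)}_kh(n+k).
\]
By (d) and $f\le2u_j$, the left side has modulus at most $\sqrt{2\varepsilon_j}\,\|\varphi\|_{L^2(\mu)}$. For large $j$, the exponent conjugate to $p$ is at least $q_j$. So (e) and H\"older's inequality imply, for every $n\ge1$,
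\[
|h(n)|\le\sqrt{2\varepsilon_j}\,\|\varphi\|_{L^2(\mu)}
+\varepsilon_j\|h\|_{\ell_p(\N)}+\varepsilon_j\|h\|_{\ell_2(\Z)} .
\]
Letting $j\to\infty$ shows that $h=0$ on $\N$.
\end{proof}

The proof also shows that $\HK\subset\ell_2$ whenever the density is bounded. The range $p<2$ is thus the largest possible.

\section{Optimality of the stationary criteria}
\label{sec:optimal}

\paragraph{The Szeg\H{o} condition}
For an integrable density, the Szeg\H{o} condition is $\int_\T\log^+(1/f)\,dx<\infty$. By \cite[Proposition 2]{PB}, it implies stability-compatibility. Theorem~\ref{thm:example} shows that $\log^+(1/f)$ cannot be replaced by any nondecreasing sublinear function of itself. This remains so if one also assumes that $f$ is bounded and $r(k)=O(k^{-1/2}/\log k)$.

\paragraph{The tail condition}
Theorem~\ref{thm:tail} is likewise exact among admissible bounds on the tail.

\begin{corollary}
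Let $\omega$ be admissible with $\sum_{n\ge2}\omega(n)/(n\sqrt{\log n})=\infty$. There is a totally incompatible stationary kernel with $\tau(n)\le\omega(n)$ for all $n\ge1$.
\end{corollary}

\begin{proof}
We may assume that $\omega\to0$, since otherwise we can replace $\omega$ by a small multiple of $(1+\log t)^{-1/2}$. Put $d_s=(\omega(N_{s+1})^2-\omega(N_{s+2})^2)^{1/2}$. Then $\omega(N_{s+1})\le\sum_{j\ge s}d_j$, so \eqref{eq:cond} forces $\sum_s2^{s/2}d_s=\infty$. Define $a>0$ by
\[
a(t)^2=t^{-1/2}+\sum_{s:\,N_{s+1}>t}2^{-s}d_s^2 .
\]
This profile is admissible. Since $2^sa(N_s)\ge2^{s/2}d_s$, it violates \eqref{eq:test}. Furthermore,
\[
\sum_{k\ge n}\frac{a(k)^2}k\le Cn^{-1/2}+C\sum_{s:\,N_{s+1}>n}d_s^2
\le Cn^{-1/2}+C\omega(n)^2=O(\omega(n)^2).
\]
A small positive multiple of the kernel from Theorem~\ref{thm:example} has the required properties.
\end{proof}

\paragraph{Noncausal impulse responses}
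The gain from exponent $1$ to exponent $1/2$ is due to causality. Let $w_k>0$ satisfy $\sum_kw_k=\infty$, with $w_k/w_n$ bounded above and away from zero for $n\le k\le2n$. K\"orner \cite{Korner} proved that there is a nonzero bounded $f\ge0$, with nowhere dense support, such that $|\widehat f(k)|\le w_{|k|}$ for $k\ne0$; see also \cite[Theorem 1.4]{Limani}. Averaging $f(x)$ and $f(-x)$ makes it even.

If the corresponding kernel is indexed by $\Z$, its RKHS consists of full Fourier sequences of functions $\varphi f$. When such a sequence is absolutely summable, $\varphi f$ has a continuous version that vanishes on a dense set, and so it is zero. On $\Z$, therefore, summability cannot be relaxed to any such envelope $w$.

\section{Conclusions}

The two stationary criteria of \cite{PB} leave very different room for improvement. The Szeg\H{o} condition admits no sublinear weakening. The required covariance decay can be lowered from about $k^{-1}$ to about $k^{-1/2}$, and the series \eqref{eq:test} marks the exact limit. When it converges, every kernel under the envelope has a prior with rapidly decreasing impulse responses. When it diverges, some kernel under the envelope has no nonzero stable sequence in its RKHS.

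These results concern the existence of priors and do not address their statistical performance. They also use the position of the covariance coefficients as well as their size. We do not know whether $r\in\ell_p$ alone guarantees stability-compatibility for some $p\in(1,2)$.

\appendix

\section{Proof of the geometric criterion}
\label{app:cutoff}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
We use an integral version of the cutoff function of \cite{LM}. Let $E$ be one of the covering sets and put $d(x)=\operatorname{dist}(x,E)$. Choose $t_j\downarrow0$ with $\int_{\{0<d\le t_j\}}\log(1/d)\,dx\le2^{-j}$, and let
\[
\kappa(t)=\#\{j:t\le t_j\}\,\log(1/t),\qquad 0<t<1 .
\]
Then $\kappa$ is nonincreasing, $\kappa\circ d$ is integrable on $\T\setminus E$, and $\kappa(t)/\log(1/t)\to\infty$ as $t\to0$. The function
\[
F(z)=\int_{\T\setminus E}\frac{\kappa(d(y))}{1+d(y)-z\,\ee(-y)}\,dy
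\]
is analytic in the unit disk and has nonnegative real part. Hence $e^{-F}$ is a nonzero bounded analytic function. Let $\Theta(x)$ be its radial limit at $\ee(x)$. A nonzero function in the Hardy space $H^2$ cannot vanish on a boundary set of positive measure \cite{Duren}, so $\Theta\ne0$ almost everywhere.

Write $|x-y|$ for the distance in $\T$. For $1/2\le\rho\le1$,
\[
|1+d(y)-\rho\,\ee(x-y)|^2\ge d(y)^2+|x-y|^2\ge d(x)^2/2 .
\]
For $x\notin E$, the boundary value $F(\ee(x))$ is therefore given by the integral. It is smooth there, and its $m$th derivative is $O(d(x)^{-m-1})$. If $|x-y|\le d(x)/2$, then
\[
\operatorname{Re}\frac1{1+d(y)-\ee(x-y)}\ge\frac{d(y)}{(d(y)+2\pi|x-y|)^2}\ge\frac c{d(x)} .
\]
Hence $\operatorname{Re}F(\ee(x))\ge c\,\kappa(3d(x)/2)$. On $\T\setminus E$, the function $\Theta$ and each of its derivatives are thus $O(d^m)$ for every $m$. This shows that $\Theta\mathbf 1_{\T\setminus E}\in C^\infty(\T)$.

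For integers $l\ge0$, let $\varphi_l(x)=\Theta(x)\ee(lx)/f(x)$ on $E$ and $\varphi_l=0$ elsewhere. This function is essentially bounded. Since $\Theta$ has no negative frequencies, for $n\ge1$ we have
\[
(\mathcal T\varphi_l)(n)=\int_E\Theta(x)\ee((n+l)x)\,dx
=-\int_{\T\setminus E}\Theta(x)\ee((n+l)x)\,dx .
\]
These are Fourier coefficients of a smooth function, so $\mathcal T\varphi_l$ is rapidly decreasing.

Suppose that $\varphi\in L^2(\mu)$ is orthogonal to all $\varphi_l$. The function $\mathbf 1_E\Theta\overline\varphi$ lies in $L^2(\T)$ and its coefficients of nonpositive index vanish. It therefore belongs to $H^2$. It is zero on the nonempty open set $\T\setminus E$, hence zero almost everywhere. So $\varphi=0$ almost everywhere on $E$.

The covering sets carry $\mu$, so the functions $\varphi_l$ from all of them span a dense subspace of $L^2(\mu)$. Applying $\mathcal T$ and taking real parts, we find that the rapidly decreasing elements of $\HK$ form a dense linear subspace. By Section~\ref{sec:setting}, this subspace carries a process with covariance $K$.
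\end{proof}

\section{Construction of one spectral factor}
\label{app:block}

We use van der Corput's lemma in the following form \cite[Chapter VIII, \S1.2]{Stein}. Let $\phi$ be smooth and real on a compact interval $I$, let $W$ be absolutely continuous, and let $\xi>0$. Assume either that $\phi'$ is monotone with $|\phi'|\ge\xi$, or that $|\phi''|\ge\xi^2$. Then
\begin{equation}\label{eq:vdc}
\Big|\int_IW\,\ee(\phi)\,dx\Big|\le\frac C\xi\Big(\sup_I|W|+\int_I|W'|\,dx\Big).
\end{equation}
If $A$ is a finite union of disjoint closed intervals, possibly single points, we write $V(W,A)$ for the sum over these intervals of the bracket in \eqref{eq:vdc}.

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Put $b=12$ and $\sigma=1/2-1/q\in(0,1/2)$. Let $\eta\in(0,1/3)$ be small, depending only on $\varepsilon$ and $a$, and set $\Lambda=\log(1/\eta)$. Two further parameters, $J$ and then $n_0$, are chosen after $\eta$.

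\medskip\noindent\emph{Step 1: periodic functions and scales.}
Fix a smooth real function $\psi$ on $\T$ with mean zero, $|\psi|\le1$, and $\psi=1$ on $[0,1/b]$. Define
\[
M_0=\Lambda,\qquad M_n=b(1+2^{-n})M_{n-1},
\]
so that $M_n\le3\Lambda b^n$. Let $\chi_n$ be the symmetric trapezoidal function with support $[0,1/b]$, height $b(1+2^{-n})$ and integral $1$. Its slope is at most $C2^n$. Set
\[
\Phi_n(t)=\exp\Big(2M_{n-1}\sum_{l\ge1}\widehat\chi_n(l)\ee(lt)\Big).
\]
Then $\log|\Phi_n|=M_{n-1}(\chi_n-1)$. Consequently
\begin{equation}\label{eq:Phi}
|\Phi_n|\le e^{M_n-M_{n-1}}\ \text{ on }\T,\qquad
|\Phi_n|=e^{-M_{n-1}}\ \text{ outside }[0,1/b].
\end{equation}
The exponent in $\Phi_n$ has only positive frequencies and has a derivative in $L^2$. Hence $\Phi_n$ is absolutely continuous, and
\[
\Phi_n(t)=1+\sum_{l\ge1}\widehat\Phi_n(l)\ee(lt),\qquad
\sum_{l\ge1}|\widehat\Phi_n(l)|\le\|\Phi_n'\|_2\le C2^nM_{n-1}e^{M_n}\le e^{C\Lambda b^n}.
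\]
Let $R_n=\exp(Jb^n)$, so that $R_n=R_{n-1}^{12}$. Choose $J\ge b^2+1$ so large that
\begin{equation}\label{eq:J}
\max\{e^{M_n},\|\Phi_n'\|_2\}\le R_{n-1}^{\sigma}\quad(n\ge1),
\qquad\sum_{n\ge0}R_n^{-\sigma}\le\eta .
\end{equation}
The condition on $J$ also gives $\log R_{n-1}\ge b^{n+1}+1$, and hence $R_{n-1}\ge2^{n+1}b^n$.

\medskip\noindent\emph{Step 2: nested sets.}
Start with $A_0=[0,1/2]$ and $G_0=1$. We construct decreasing sets $A_n$ and functions $G_n$ on $A_0$ such that:
\begin{enumerate}
\item[(i)] $A_n$ is a union of at most $R_n$ disjoint closed intervals, and $|A_n|\le(1-2^{-n-1})b^{-n}$;
\item[(ii)] $|G_n|\le\eta e^{M_n}$ on $A_n$, and $|G_n|\le\eta$ on $A_0\setminus A_n$;
\item[(iii)] $G_n$ is absolutely continuous on each interval of $A_n$, and $V(G_n,A_n)\le R_n$.
\end{enumerate}
These hold for $n=0$. At stage $n\ge1$, abbreviate $A=A_{n-1}$ and $R=R_{n-1}$. List the intervals of $A$ from left to right as $I_1,I_2,\ldots$. On $I_i$, let $\theta=\theta_n$ vanish at the left endpoint and satisfy
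\[
\theta'(x)=R^6\exp\Big(b^{2n}\,|A\cap[0,x]|+\frac iR\Big).
\]
The argument of the exponential lies between $0$ and $b^{n+1}+1\le\log R$. Thus
\begin{equation}\label{eq:theta}
R^6\le\theta'\le R^7,\qquad\theta''=b^{2n}\theta' .
\end{equation}
If $x$ and $y$ lie in different intervals of $A$, then
\begin{equation}\label{eq:sep}
|\log\theta'(x)-\log\theta'(y)|\ge1/R .
\end{equation}
Define
\[
A_n=\{x\in A:\theta(x)\in[0,1/b]+\Z\},\qquad
G_n=\begin{cases}G_{n-1}\,\Phi_n(\theta)&\text{on }A,\\ G_{n-1}&\text{on }A_0\setminus A.\end{cases}
\]

The number of intervals in $A_n$ is at most $\sum_i(R^7|I_i|+2)\le R^7$. To bound the measure, let $B$ be the periodic primitive of $\mathbf 1_{[0,1/b]+\Z}-1/b$ with $B(0)=0$. Then $0\le B\le1$, and integration by parts gives
\[
|A_n\cap I_i|-\frac{|I_i|}b
=\Big[\frac{B(\theta)}{\theta'}\Big]_{\partial I_i}
+\int_{I_i}B(\theta)\frac{\theta''}{(\theta')^2}\,dx\le R^{-6}.
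\]
Hence $|A_n|\le|A|/b+R^{-5}\le|A|/b+2^{-n-1}b^{-n}$, which proves (i).

Property (ii) follows from \eqref{eq:Phi}. Together with \eqref{eq:J}, these bounds show that $G_{n-1}$, $G_n$ and $\Phi_n$ are bounded in modulus by $R^\sigma\le R$. A change of variables gives
\[
\int_A|(\Phi_n(\theta))'|\,dx\le\sum_i(R^7|I_i|+1)\|\Phi_n'\|_1\le R^8 .
\]
By the product rule, $V(G_n,A_n)\le R^7\cdot R+R\cdot R+R\cdot R^8\le R^{12}$, which proves (iii).

\medskip\noindent\emph{Step 3: coefficients of the test function.}
Extend $D_n=G_n-G_{n-1}$ by zero to $\T$. Then
\[
\widehat D_n(k)=\sum_{l\ge1}\widehat\Phi_n(l)\int_AG_{n-1}(x)\,\ee(l\theta(x)-kx)\,dx .
\]
Each phase has second derivative at least $R^6$. For $k<0$, its first derivative is increasing and at least $R^6+|k|$. Using \eqref{eq:vdc}, $V(G_{n-1},A)\le R$ and $\sum_{l\ge1}|\widehat\Phi_n(l)|\le R$, we obtain
\[
|\widehat D_n(k)|\le\frac CR\quad(k\in\Z),\qquad
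|\widehat D_n(k)|\le\frac{CR^2}{R^6+|k|}\quad(k<0).
\]
Parseval's identity gives $\|\widehat D_n\|_2\le2R^\sigma$. Since $\|\cdot\|_q\le\|\cdot\|_\infty^{1-2/q}\|\cdot\|_2^{2/q}$ and $1-2/q=2\sigma$, it follows that
\begin{equation}\label{eq:D}
\|\widehat D_n\|_q\le CR_{n-1}^{-\sigma},\qquad
\|(\widehat D_n(k))_{k<0}\|_2\le CR_{n-1}^{-1}.
\end{equation}

\medskip\noindent\emph{Step 4: coefficients of the corrections.}
Let $v_n=\psi(\theta)$ on $A$ and $v_n=0$ on the rest of $\T$. Then $|v_n|\le1$, and $v_n=1$ on $A_n$. For integers $k\ge0$ and $l\ne0$, put
\[
\mathcal J_l(k)=\int_A\ee(l\theta(x)-kx)\,dx,
\qquad\text{so that}\qquad
\widehat v_n(k)=\sum_{l\ne0}\widehat\psi(l)\mathcal J_l(k).
\]
If $l<0$ or $k\le R^6/2$, then $|l\theta'-k|\ge(R^6+k)/3$. In this case \eqref{eq:vdc} gives $|\mathcal J_l(k)|\le CR/(R^6+k)$.

Now let $l\ge1$ and $k>R^6/2$. Call $I_i$ \emph{resonant} if $|\log(l\theta'/k)|<1/(2R)$ at some point of $I_i$. By \eqref{eq:sep}, at most one interval is resonant. By \eqref{eq:theta}, there is none unless $k\le2lR^7$. On the other intervals $|l\theta'-k|\ge k/(4R)$, so together they contribute at most $CR^2/k$.

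On a resonant interval, the subinterval where $l\theta'\le k/2$ contributes at most $C/k$. On the remaining subinterval we have $l\theta''\ge b^{2n}k/2$, so its contribution is at most $Cb^{-n}k^{-1/2}$. Summing over $l$ with $|\widehat\psi(l)|\le Cl^{-2}$ gives
\[
|\widehat v_n(k)|\le\frac{CR^2}{R^6+k}
+\frac{C}{b^n\sqrt k}\min\Big\{1,\frac{R^7}k\Big\},
\]
where the second term is absent for $k\le R^6/2$.

For $k\ge1$, the first term is at most $CR^{-1}k^{-1/2}\le Cb^{-n}k^{-1/2}$. For $k<R$, the whole bound is at most $CR^{-4}$. For $k\ge R^{12}$, both $R^2/k$ and $R^7k^{-3/2}$ are at most $R^{-1}k^{-3/4}$. We conclude that
\begin{equation}\label{eq:v}
|\widehat v_n(k)|\le
\begin{cases}
Cb^{-n}k^{-1/2},&R_{n-1}\le k<R_n,\\
CR_{n-1}^{-1}(1+k)^{-3/4},&\text{all other }k\ge0.
\end{cases}
\end{equation}

\medskip\noindent\emph{Step 5: lowering the factor to zero.}
Set $\beta_n=\eta\min\{1,b^na(R_n)\}$. Since
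\[
\int_{R_n}^{R_{n+1}}\frac{a(t)}t\,dt\le Jb^{n+1}a(R_n),
\]
the failure of \eqref{eq:test} implies $\sum_n\beta_n=\infty$. This is the only place where that hypothesis is used.

Fix $n_0\ge2$ and put $t_n=\sum_{n_0<i\le n}\beta_i$. Choose $L\in[1,2]$ with $|L-t_n|\ge2^{-n}$ for all $n>n_0$. This is possible because the excluded values have measure at most $1/2$. Let $m>n_0$ be the first index with $t_m\ge L$. Define
\[
\lambda_n=\beta_n/L\quad(n_0<n<m),\qquad\lambda_m=1-t_{m-1}/L .
\]
These numbers satisfy $0\le\lambda_n\le\beta_n$ and sum to $1$. On $A_0$, put
\[
w=1-\sum_{n_0<n\le m}\lambda_nv_n .
\]
On $A_{n-1}\setminus A_n$ we have $v_i=1$ for $i<n$ and $v_i=0$ for $i>n$. It follows that
\begin{equation}\label{eq:w}
\begin{aligned}
&w=1&&\text{on }A_0\setminus A_{n_0},\\
&2^{-n-1}\le1-t_n/L\le w\le1+\eta&&\text{on }A_{n-1}\setminus A_n,\quad n_0<n<m,\\
&0\le w=\lambda_m(1-v_m)\le2\eta&&\text{on }A_{m-1}.
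\end{aligned}
\end{equation}
In particular, $w=0$ on $A_m$.

\medskip\noindent\emph{Step 6: verification.}
Define
\[
u_*(x)=w(|x|)+\eta e^{-2M_m},\qquad|x|\le1/2 .
\]
Let $G(x)=G_m(x)$ for $0\le x\le1/2$, and $G(x)=\overline{G_m(-x)}$ for $-1/2<x<0$. We check (a)--(e) for $u_*$ and $G$.

By \eqref{eq:w}, $\eta e^{-2M_m}\le u_*\le1+2\eta$.

For $k\ge1$ we have $\widehat u_*(k)=-2\operatorname{Re}\sum_n\lambda_n\widehat v_n(k)$. At most one index $n$ satisfies $R_{n-1}\le k<R_n$, and for that index $\lambda_nb^{-n}\le\eta a(R_n)\le\eta a(k)$. Thus \eqref{eq:v} and \eqref{eq:J} give
\[
|\widehat u_*(k)|\le C\eta\Big(\frac{a(k)}{\sqrt k}+k^{-3/4}\Big)
\le C\eta\Big(1+\frac1{\inf_tt^{1/4}a(t)}\Big)\frac{a(k)}{\sqrt k}.
\]
The same estimates at $k=0$ give $|\widehat u_*(0)-1|\le C\eta$.

On $A_{m-1}$ we have $\log^+(1/u_*)\le\Lambda+2M_m\le7\Lambda b^m$. Together with \eqref{eq:w} and (i), this yields
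\[
\int_\T\Psi\big(\log^+(1/u_*)\big)\,dx
\le2\sum_{n>n_0}b^{1-n}\Psi(n+1)+2b^{1-m}\Psi(7\Lambda b^m).
\]
Since $\Psi(t)=o(t)$ and $m>n_0$, the right side is at most $\eta$ once $n_0$ is large. None of the other constants depends on $n_0$.

By (ii), $|G_m|\le\eta$ wherever $w\ne0$, and $|G_m|\le e^{M_m}$ everywhere. Hence
\[
\int_\T|G|^2u_*\,dx\le\eta^2(1+\eta)+\eta\le2\eta .
\]

The coefficients of $G-1$ are $c_k=2\operatorname{Re}\sum_{n=1}^m\widehat D_n(k)$. By \eqref{eq:D} and \eqref{eq:J}, both norms in (e) are at most $C\eta$.

For small $\eta$, the pair $(u_*,G)$ therefore satisfies (a)--(e) with $\varepsilon/2$ in place of $\varepsilon$. Finally, let $u$ be a Fej\'er mean of $u_*$. It is an even real trigonometric polynomial, and it inherits the pointwise bounds and the coefficient bounds of $u_*$. The Fej\'er means converge to $u_*$ almost everywhere while staying in a fixed compact subinterval of $(0,\infty)$. By dominated convergence, (c) and (d) hold when the degree is large enough.
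\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Aronszajn} N.~Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 1950.

\bibitem{BLM} L.~Bergqvist, A.~Limani and B.~Malman. Uniqueness sets in weighted $\ell^2$-spaces via simultaneous approximation. arXiv:2609.24307, 2026.

\bibitem{Duren} P.~L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.

\bibitem{IM} O.~S. Ivashev-Musatov. On the coefficients of trigonometric null-series. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 21, 1957.

\bibitem{Katz} Y.~Katznelson. Sets of uniqueness for some classes of trigonometrical series. \emph{Bull. Amer. Math. Soc.} 70, 1964.

\bibitem{KS} M.~Khosravi and R.~S. Smith. Diagonally square root integrable kernels in system identification. 2023.

\bibitem{Khr} S.~V. Khrushchev. The problem of simultaneous approximation and of removal of the singularities of Cauchy type integrals. \emph{Trudy Mat. Inst. Steklov.} 130, 1978.

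\bibitem{Korner} T.~W. K\"orner. A topological Iva\v{s}ev-Musatov theorem. \emph{J. London Math. Soc.} 67, 2003.

\bibitem{KO} G.~Kozma and A.~Olevskii. Singular distributions, dimension of support, and symmetry of Fourier transform. arXiv:1004.3631, 2010.

\bibitem{Limani} A.~Limani. Summable analogous to the Ivashev-Musatov theorems. arXiv:2505.08980, 2025.

\bibitem{LM} A.~Limani and B.~Malman. Constructions of some families of smooth Cauchy transforms. \emph{Canad. J. Math.} 76, 2024.

\bibitem{LP} A.~Limani and T.~Persson. Asymmetric uniqueness sets in $\ell^q$. arXiv:2603.08482, 2026.

\bibitem{Makarov} N.~G. Makarov. On a class of exceptional sets in the theory of conformal mappings. \emph{Mat. Sb.} 180, 1989.

\bibitem{Malman} B.~Malman. Thomson decompositions of measures in the disk. arXiv:2208.08810, 2022.

\bibitem{Mattila} P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

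\bibitem{PB} G.~Pillonetto and M.~Bisiacco. Stability-compatible kernels: beyond Gaussianity for impulse response estimation. arXiv:2611.24272, 2026.

\bibitem{PD} G.~Pillonetto and G.~De~Nicolao. A new kernel-based approach for linear system identification. \emph{Automatica} 46, 2010.

\bibitem{SZ} R.~Salem and A.~Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.} 91, 1954.

\bibitem{Stein} E.~M. Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

\end{thebibliography}

\end{document}
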